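\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\resources}{\mathcal{R}}
\newcommand{\peak}{\mathit{top}}

\title{A Short Proof that Swap-Stable Allocations Are Pareto-Optimal\\ in Single-Peaked Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite housing market in which preferences are strict and single-peaked on a common axis. It is known that an allocation is then Pareto-optimal as soon as no two agents both gain by swapping. We give a direct proof of a few lines. In any improving trading cycle, start from the agent who receives the leftmost resource, and follow the cycle to the first agent whose current resource lies to the left of the starting agent's current resource. These two agents both gain by swapping. The proof needs no induction, no minimal cycle and no sorting of the agents. Repeating it reaches the Top Trading Cycle outcome of such a market with the smallest possible number of swaps. We also prove, with three active agents, the known fact that the guarantee fails on every domain of strict orders that properly contains all the orders single-peaked on an axis.
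\end{abstract}

\section{Introduction}

This paper is about efficient exchange in a \emph{housing market} \citep{SS74}, where finitely many agents each own one indivisible resource and want exactly one. We assume throughout that preferences are strict. Except in our last result, they are also \emph{single-peaked} \citep{Black48}: the resources lie on a line, and each agent likes them less and less as they get further from her favourite on either side.

A central planner can reach a Pareto-optimal allocation of such a market with Top Trading Cycle (TTC) \citep{SS74} or with Crawler \citep{Bade19}. Both may ask many agents to trade at once. In a \emph{swap dynamics}, agents only trade in pairs, and they stop when no pair gains by trading. The main theorem of \citet[Theorem~1]{BMRS21}, which goes back to \citet{DBCM15}, says that under single-peaked preferences the process can only stop at a Pareto-optimal allocation.

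\paragraph{Contributions.}
We give a short proof of this theorem, at full strength and from the definitions alone. Given an improving cycle of any length, the proof names two of its members who gain by swapping. They are found by reading the cycle in the order in which it is given.

Two further statements follow the proof and are not needed for it. In a single-peaked market with $n$ agents where TTC forms $c$ cycles, its outcome is reached by $n-c$ improving swaps, and by no fewer. The maximality of the single-peaked domain, which is Theorem~2 of \citet{BMRS21}, can always be shown with a cycle of three agents.

\paragraph{Outline of the paper.}
Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:prelim} sets up the model. The proof and the two further statements are in Section~\ref{sec:properties}. Section~\ref{sec:conclusion} concludes.

\section{Related works}
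\label{sec:related}

\citet{DBCM15} showed that improving swaps converge to a Pareto-optimal allocation in single-peaked housing markets. \citet{BW24} studied the same question in marriage and roommate markets, where single-peakedness is not enough. In economics, swap-stability is known as \emph{pair-efficiency} \citep{Ekici24}. As reported by \citet{DK25}, \citet{Mandal25} proves that it is equivalent to Pareto-optimality on the single-peaked and on the single-dipped domain, and that both domains are maximal for this.

The proof of \citet{BMRS21} takes a shortest improving cycle and argues by induction on its length. It treats length three separately, excludes shortcuts in longer cycles, and then contradicts worst-restrictedness, a necessary condition for single-peakedness \citep{BH11}. \citet[Proposition~8]{BBLMR18} also use induction and worst-restrictedness, in an argument that they present as revisiting that of \citet{DBCM15}. Our proof has none of these steps. Alternatively, one can combine the Pareto-optimality of Crawler \citep{Bade19} with the decomposition of its deals into swaps \citep{BMRS21}, but this requires the analysis of an algorithm.

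The shortest other argument we know runs as follows. Sort the trading agents along the axis, and classify each as moving left or moving right. Check that the first moves right and the last moves left. Deduce that some right-mover is immediately followed by a left-mover, and use their adjacency to see that each one's move reaches the other's resource. Then conclude by Observation~\ref{obs:between} below. We recall this as the approach of \citet{Mandal25}, but we have not been able to consult that text, or the proof of \citet{DBCM15}. Our proof shares the last step. It replaces the sorting, the classification and the checks at both ends by a choice of starting point and a first index. The saving here is smaller than for the inductive proofs, since that argument is already short.

Swaps in which neither item passes its destination are familiar from sorting permutations when a swap costs the distance it covers; see \citet{FM10} and \citet{PT12}. The idea of finding a partner for the item that is bound for the end of the line comes from that setting. We remember it from the standard solution of the programming problem ``Anton and Ira'' (Codeforces 584E), where the partner is found by counting. Our contribution is to bring this idea to housing markets, with the partner read off the cycle.

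\section{Preliminaries}
\label{sec:prelim}

\subsection{The model}

There is a set $\agents$ of $n$ agents and a set $\resources$ of $n$ resources. Agent $a_i$ ranks the resources by a strict linear order $\succ_i$. An \emph{allocation} $\pi$ is a bijection from $\agents$ to $\resources$, and $\pi_a$ is the resource held by $a$. An \emph{instance} consists of these agents, resources and orders, together with an initial allocation $\pi^0$.

An allocation $\pi'\neq\pi$ \emph{Pareto-dominates} $\pi$ if every agent whose resource differs between the two prefers the one she has in $\pi'$. An allocation is \emph{Pareto-optimal} if no allocation Pareto-dominates it.

\subsection{Single-peaked preferences}

An \emph{axis} is a strict linear order $\lhd$ on $\resources$. We read $x\lhd y$ as ``$x$ is to the left of $y$'', and write $\unlhd$ when equality is allowed. The first choice of an order $\succ$ is $\peak(\succ)$.

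\begin{definition}
An order $\succ$ is \emph{single-peaked} on $\lhd$ if $y\succ z$ whenever $y$ lies strictly between $\peak(\succ)$ and $z$ on the axis. The set of these orders is $\mathcal{SP}_\lhd$. An instance is single-peaked if all its orders belong to $\mathcal{SP}_\lhd$ for one axis $\lhd$.
\end{definition}

We need one standard fact: an agent who gains from a move also gains from going part of the way.

\begin{observation}
\label{obs:between}
Let $\succ$ be single-peaked on $\lhd$ and let $x\succ z$. If $x\unlhd y\lhd z$ or $z\lhd y\unlhd x$, then $y\succ z$.
\end{observation}

\begin{proof}
The case $y=x$ is the hypothesis, so by symmetry assume $x\lhd y\lhd z$. If $\peak(\succ)\unlhd y$, then $y\succ z$. Otherwise $x\lhd y\lhd\peak(\succ)$, and $y\succ x\succ z$.
\end{proof}

\subsection{Improving deals}

A \emph{deal} of size $k$ is a list $\tuple{a_1,\dots,a_k}$ of distinct agents. Each passes her resource to the next, and $a_k$ passes hers to $a_1$. Rotating the list does not change the deal. A deal is \emph{improving} in $\pi$ if every participant prefers what she receives to what she gives, which forces $k\geq2$. A \emph{swap} is a deal of size two.

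\begin{definition}
An allocation is \emph{stable with respect to $C_k$} if it admits no improving deal of size at most $k$. For $k=2$ we call it \emph{swap-stable}.
\end{definition}

\section{Properties of swap dynamics}
\label{sec:properties}

\subsection{Pareto-optimality of swap dynamics}

\begin{theorem}[\citealp{DBCM15,BMRS21}]
\label{thm:main}
In a single-peaked instance, every swap-stable allocation is stable with respect to $C_n$.
\end{theorem}

\begin{proof}
Given an improving deal $\tuple{a_1,\dots,a_k}$, we find an improving swap. Let $x_j$ be the resource held by $a_j$. Rotate the list so that $x_k$, which $a_1$ receives, is the leftmost of $x_1,\dots,x_k$. Then $x_k\lhd x_1$, so there is a first index $i\geq2$ with $x_i\lhd x_1$. These two choices give
\[
x_k\;\unlhd\;x_i\;\lhd\;x_1\;\unlhd\;x_{i-1}.
\]
The deal is improving, so $x_k\succ_1x_1$ and $x_{i-1}\succ_ix_i$. By Observation~\ref{obs:between}, $x_i\succ_1x_1$ and $x_1\succ_ix_i$. Hence the swap $\tuple{a_1,a_i}$ is improving.
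\end{proof}

The statement about Pareto-optimality follows in the usual way.

\begin{corollary}
In a single-peaked instance, an allocation is Pareto-optimal if and only if it is swap-stable. Every sequence of improving swaps is finite, and one that cannot be extended ends at a Pareto-optimal allocation.
\end{corollary}

\begin{proof}
An improving swap produces a Pareto-dominating allocation. Conversely, let $\pi'$ Pareto-dominate $\pi$. The permutation leading from $\pi$ to $\pi'$ has a cycle of length at least two. This cycle is an improving deal, so $\pi$ is not swap-stable by Theorem~\ref{thm:main}. Finally, each agent can improve at most $n-1$ times.
\end{proof}

The proof of Theorem~\ref{thm:main} looks only at the $k$ resources in the deal. The theorem therefore also holds when there are more resources than agents, as \citet{BMRS21} note.

\begin{example}
\label{ex:main}
The following orders are single-peaked on $r_1\lhd\dots\lhd r_5$. Current resources are underlined, and the result of the improving deal $\tuple{a_1,\dots,a_5}$ is boxed.
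\begin{align*}
a_1:\quad & \boxed{r_1}\succ r_2\succ r_3\succ\underline{r_4}\succ r_5\\
a_2:\quad & \boxed{r_4}\succ\underline{r_5}\succ r_3\succ r_2\succ r_1\\
a_3:\quad & \boxed{r_5}\succ r_4\succ r_3\succ\underline{r_2}\succ r_1\\
a_4:\quad & \boxed{r_2}\succ\underline{r_3}\succ r_1\succ r_4\succ r_5\\
a_5:\quad & \boxed{r_3}\succ r_2\succ\underline{r_1}\succ r_4\succ r_5
\end{align*}
Agent $a_1$ receives the leftmost resource and holds $r_4$. The first agent along the deal who holds something to the left of $r_4$ is $a_3$. Both gain from the swap $\tuple{a_1,a_3}$, although they are neighbours neither in the deal nor on the axis.
\end{example}

\subsection{Reaching the outcome of TTC}

Starting from $\pi^0$, TTC repeatedly carries out a deal, possibly of size one, in which each participant receives her favourite remaining resource. It then removes these agents and resources. \citet{BMRS21} showed that in a single-peaked instance the outcome is reachable by improving swaps, and computed such swaps by running Crawler inside each deal. Repeating our proof gives a shortest sequence directly.

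\begin{proposition}
Suppose that TTC carries out $c$ deals on a single-peaked instance, counting those of size one. Its outcome is reachable from $\pi^0$ by $n-c$ improving swaps, and not by fewer swaps.
\end{proposition}

\begin{proof}
Call a deal a \emph{top deal} if each participant receives her favourite among the resources in the deal. We show by induction on $k$ that a top deal of size $k$ can be carried out by $k-1$ improving swaps among its participants. This is clear for $k=1$.

For $k\geq2$ the deal is improving. Rotate it and perform the swap $\tuple{a_1,a_i}$ as in the proof of Theorem~\ref{thm:main}. Now $a_1$ holds $x_i$ and $a_i$ holds $x_1$. The two disjoint deals
\[
\tuple{a_2,\dots,a_i}\qquad\text{and}\qquad\tuple{a_1,a_{i+1},\dots,a_k}
\]
give every participant the resource that the original deal would have given her, so both are top deals. Their sizes are $i-1$ and $k-i+1$, both smaller than $k$. In total we use $1+(i-2)+(k-i)=k-1$ swaps.

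The $c$ deals of TTC are top deals and partition the agents, so $n-c$ improving swaps suffice. These deals are also the cycles of the permutation leading from $\pi^0$ to the outcome. The identity has $n$ cycles, and a transposition changes the number of cycles by one, so at least $n-c$ swaps are needed.
\end{proof}

In Example~\ref{ex:main}, one resulting sequence is $\tuple{a_1,a_3}$, $\tuple{a_2,a_3}$, $\tuple{a_1,a_5}$, $\tuple{a_4,a_5}$.

\subsection{Maximality of the single-peaked domain}

\citet{BMRS21} illustrate the next theorem with three agents, and then prove it with a cycle running through a whole interval of the axis. Their small example already covers the general case, because all other agents can be given their favourites. We make no claim of priority for this shortcut.

\begin{theorem}[\citealp{BMRS21}]
Let $D$ be a set of strict linear orders on $\resources$ with $\mathcal{SP}_\lhd\subsetneq D$. Some instance with all its orders in $D$ has an initial allocation that is swap-stable but not Pareto-optimal.
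\end{theorem}

\begin{proof}
Take an order $\succ_3$ in $D\setminus\mathcal{SP}_\lhd$, with first choice $x$. After reversing the axis if necessary, there are $y$ and $z$ with $x\lhd y\lhd z$ and $z\succ_3y$. Let $\succ_1$ be the single-peaked order that starts at $y$ and lists everything to its left before anything to its right. Let $\succ_2$ list the axis from right to left. Give $x,y,z$ to $a_1,a_2,a_3$ respectively, so that
\[
y\succ_1\underline{x}\succ_1z,\qquad
z\succ_2\underline{y}\succ_2x,\qquad
x\succ_3\underline{z}\succ_3y.
\]
Give every other agent one of the remaining resources and a single-peaked order that ranks it first. Such an agent accepts no swap. Moreover, $a_1$ refuses $z$, $a_2$ refuses $x$ and $a_3$ refuses $y$. The allocation is thus swap-stable, yet the deal $\tuple{a_1,a_3,a_2}$ is improving.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In a housing market with strict single-peaked preferences, the agent who receives the leftmost resource of an improving deal always has an improving swap with another participant. One chain of inequalities shows this, and the Pareto-optimality of swap dynamics follows. The argument uses single-peakedness only through Observation~\ref{obs:between}. It does not address the question, raised by \citet{BMRS21}, of describing all the domains on which swap-stability implies Pareto-optimality.

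\end{document}
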